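# Failure and Convergence of Multiplier Algorithms Based on Rescaled Augmented Lagrangian Functions in Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we show that the nonlinear rescaling (modified barrier) method can fail on convex semidefinite programs satisfying Slater's condition. Take any matrix monotone and matrix convex rescaling function with positive curvature at zero, and any upper bound on the penalty parameters. We construct a $C^\infty$ convex problem on which, from an open set of positive definite starting multipliers, the iterates remain uniformly infeasible and the dual values tend to a wrong limit. A single nonsmooth convex problem does this for every bound. For the hyperbolic function underlying the code PENNON, failure occurs even on a linear semidefinite program if three distinct penalty parameters are used cyclically. We also prove that a matrix form of the augmented Lagrangian of Zhu, Tang, Wang and Ding removes the defect. Under Slater's condition, with exact subproblem solutions and penalty parameters bounded away from zero, its iterates are asymptotically feasible and optimal. For the hyperbolic function, and for scalar constraints, the whole multiplier sequence converges.

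*Key–Words:* semidefinite programming, multiplier algorithm, nonlinear rescaling, global convergence, counterexample

## 1 Introduction

The main attraction of the multiplier method of Hestenes [9] and Powell [19] is that the penalty parameter need not tend to infinity. For convex problems, Rockafellar [20] showed that any fixed positive value suffices. The wish for twice differentiable subproblems led to the nonlinear rescaling methods, which include the exponential and modified barrier methods. For scalar convex constraints they keep this advantage. Under standard assumptions and with any fixed penalty parameter, the dual values converge to the optimal value and averages of the iterates are asymptotically feasible and optimal; see [2, 17, 18, 22].

We study the convex semidefinite program

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad G(x)\preceq 0 .$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $\mathbb S$ is the space of symmetric block diagonal matrices with prescribed block sizes, and $G:\mathbb R^n\to\mathbb S$ is convex for the order $\preceq$. Scalar inequalities are blocks of order one. We write $\mathbb S^m$ for the symmetric matrices of order $m$, $\langle A,B\rangle=\operatorname{tr}AB$, $\|A\|^2=\langle A,A\rangle$ and $A\circ B=\frac12(AB+BA)$. The projection of $A$ onto the positive semidefinite cone is $[A]_+$.

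The dual problem is

$$(D)\qquad \max\ \theta(U)\quad\text{s.t.}\quad U\succeq0,\qquad \theta(U)=\inf_x\{f(x)+\langle U,G(x)\rangle\}.$$

All problems in this paper have a finite optimal value $v$ and satisfy *Slater's condition*: $G(x)\prec0$ for some $x$. Then (D) attains the value $v$, and the upper level sets of $\theta$ in the semidefinite cone are compact.

Rescaling methods were carried over to matrix constraints by Mosheyev and Zibulevsky [14] and by Kočvara and Stingl [10]. We treat the form used in [10], on which the code PENNON is based. Its local convergence under regularity assumptions was proved by Stingl [21] and Noll [16]. Global results that allow the penalty parameter to grow without bound can be found in [6, 12, 21]. Doljansky and Teboulle [7] proved convergence of a different, entropic, matrix update. To our knowledge it has not been decided whether the method of [10] converges globally on convex problems with bounded penalty parameters.

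Zhu, Tang, Wang and Ding [23] placed a rescaling function *inside* the essentially quadratic augmented Lagrangian. For scalar constraints and penalty parameters tending to infinity, they proved optimality of limit points, and convergence of the multipliers when the iterates converge to a point satisfying linear independence. They asked about extensions to second-order cone and semidefinite programming.

In this paper we compare the two constructions on (P). The results are as follows.

1. Nonlinear rescaling is not globally convergent. Given the rescaling function and a bound on the penalty parameters, it fails on a $C^\infty$ convex problem with one scalar and one $2\times2$ linear constraint (Theorem 8). One nonsmooth convex problem defeats every bound (Theorem 10). With the hyperbolic function and three cyclically used penalty parameters, it fails on a linear problem (Theorem 11). Each failure occurs from an open set of starting multipliers.
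2. The matrix form of the function in [23] gives asymptotically feasible and optimal iterates whenever the penalty parameters are bounded away from zero and the subproblems are solved exactly (Theorem 4). The weight of its quadratic term may be arbitrarily small. For the hyperbolic function, and for scalar constraints, the multipliers converge even if (D) has many solutions (Theorem 6).

The failure rests on the fact that products of positive definite matrices can rotate, a phenomenon studied by Ballantine [1]. Muramatsu [15] found a comparable gap between linear and semidefinite programming for affine scaling. Smooth convex counterexamples for other algorithms are given by Bolte and Pauwels [4].

Section 2 presents the algorithms and the convergence results. Section 3 contains the counterexamples, and Section 4 concludes.

## 2 Multiplier Algorithms

Let $0<b\le+\infty$ and $\phi:(-\infty,b)\to\mathbb R$. For $H\in\mathbb S$ with $H\prec bI$, the matrix $\Phi(H)$ is obtained by applying $\phi$ to the eigenvalues of $H$. We require the following properties:

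$(A_1)$ $\phi$ is twice continuously differentiable, $\phi'>0$, and $\phi(t)\to+\infty$ as $t\uparrow b$;

$(A_2)$ $\phi(0)=0$ and $\phi'(0)=1$;

$(A_3)$ $\Phi$ is nondecreasing and convex for the order $\preceq$ on $\mathbb S$.

For scalar constraints $(A_3)$ only adds that $\phi$ is convex. For larger blocks a nonlinear $\phi$ must have $b<\infty$; see [8]. The main examples, valid for all block sizes, are the modified barrier $\phi(t)=-\ln(1-t)$ and the *hyperbolic function* $\phi(t)=t/(1-t)$. We put $a=\phi''(0)\ge0$.

In an eigenbasis of $H$, with eigenvalues $h_i$, the derivative $D\Phi(H)$ multiplies the $(i,j)$ entry of a matrix by the divided difference of $\phi$ at $h_i,h_j$ [3, Chapter V]. Hence $D\Phi(H)$ is self-adjoint, $D\Phi(H)[H]=H\phi'(H)$, and

$$D\Phi(H)[V]=V+a\,H\circ V+o(\|H\|)\,\|V\|\qquad (H\to0).\tag{1}$$

By $(A_3)$ it preserves positive semidefiniteness. It also preserves positive definiteness, because $D\Phi(H)[I]\succ0$. For the hyperbolic function,

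$$D\Phi(H)[V]=(I-H)^{-1}V(I-H)^{-1}.\tag{2}$$

For $\sigma>0$ we define

$$L_\sigma(x,U,c)=f(x)+\frac1{2\sigma c}\Big\{\big\|[U+\sigma\Phi(cG(x))]_+\big\|^2-\|U\|^2\Big\}.$$

For scalar inequalities and $\sigma=1$ this is the function of [23]. Its limit as $\sigma\downarrow0$ is the nonlinear rescaling Lagrangian

$$L_0(x,U,c)=f(x)+\frac1c\langle U,\Phi(cG(x))\rangle .$$

Both functions are set to $+\infty$ unless $cG(x)\prec bI$.

**Algorithm 1.** (Multiplier algorithm based on $L_\sigma$, $\sigma\ge0$)

*Step 0.* Choose $U^0\succeq0$, with $U^0\succ0$ if $\sigma=0$. Set $k:=0$.

*Step 1.* Choose $c_k>0$ and find a minimizer $x^k$ of $L_\sigma(\cdot,U^k,c_k)$.

*Step 2.* Compute

$$H^k=c_kG(x^k),\qquad V^k=[U^k+\sigma\Phi(H^k)]_+,\qquad U^{k+1}=D\Phi(H^k)[V^k].$$

*Step 3.* Set $k:=k+1$ and return to Step 1.

In this section we assume that the minimizers in Step 1 exist. In Section 3 their existence is proved.

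**Remark 2.** For $\sigma=0$ and scalar constraints the update is $U^{k+1}_{ii}=U^k_{ii}\phi'(H^k_{ii})$. The two examples above satisfy $\ln\phi'(t)\ge at$, so

$$a\sum_{j<k}c_jG_{ii}(x^j)\le\ln U^k_{ii}-\ln U^0_{ii}.$$

A constraint that is persistently violated therefore forces its multiplier to grow. Section 3 shows that this is false for matrices.

Put $E^k=V^k-U^k$ and $\chi(t)=t\phi'(t)-\phi(t)$. Convexity and $(A_2)$ give $\chi(t)\ge0$ and $\phi(t)\ge t$. By the properties of the projection,

$$\sigma\Phi(H^k)\preceq E^k,\qquad \sigma\Phi(H^k)V^k=E^kV^k.\tag{3}$$

The next two results adapt the dual ascent argument of [11, 20].

**Lemma 3.** *For $\sigma\ge0$ one has*

$$\theta(U^{k+1})=f(x^k)+\langle U^{k+1},G(x^k)\rangle .\tag{4}$$

*If $\sigma>0$, then for every $W\succeq0$,*

$$\sigma c_k\big(\theta(W)-\theta(U^{k+1})\big)+\|E^k\|^2+\sigma\langle V^k,\chi(H^k)\rangle\le\langle E^k,W-U^k\rangle .\tag{5}$$

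*Proof.* Write $L_\sigma(x,U^k,c_k)=f(x)+P(G(x))$. The gradient of $P$ is positive semidefinite, so $P$ is nondecreasing. At $G^k=G(x^k)$ this gradient equals $U^{k+1}$. For any $x$ and small $t>0$, comparison of $x^k$ with $x^k+t(x-x^k)$ gives

$$0\le t\big(f(x)-f(x^k)\big)+P\big(G^k+t(G(x)-G^k)\big)-P(G^k).$$

Divide by $t$ and let $t\downarrow0$. It follows that $x^k$ minimizes $f+\langle U^{k+1},G\rangle$, which is (4). Consequently

$$\begin{aligned}c_k\big(\theta(W)-\theta(U^{k+1})\big)&\le\langle W,H^k\rangle-\langle V^k,H^k\phi'(H^k)\rangle\\&\le\langle W-V^k,\Phi(H^k)\rangle-\langle V^k,\chi(H^k)\rangle .\end{aligned}$$

By (3), $\sigma\langle W-V^k,\Phi(H^k)\rangle\le\langle W-V^k,E^k\rangle=\langle W-U^k,E^k\rangle-\|E^k\|^2$. This proves (5). □

**Theorem 4.** *Let $\sigma>0$ and $\inf_k c_k>0$. Then*

$$v-\theta(U^k)=O(k^{-1}),\qquad |f(x^k)-v|+\|[G(x^k)]_+\|=O(k^{-1/2}),$$

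*whether or not $\{x^k\}$ is bounded. Moreover, $\{U^k\}$ is bounded, its limit points solve (D), and $E^k\to0$.*

*Proof.* For $k\ge1$ let $\delta_k=v-\theta(U^k)$, which is finite by (4), and let $r_k=\|E^k\|/(\sigma c_k)$. Taking $W=U^k$ in (5) yields

$$\sigma c_kr_k^2\le\delta_k-\delta_{k+1}.\tag{6}$$

Thus $\theta(U^k)$ is nondecreasing and $\{U^k\}$ is bounded. Taking for $W$ any solution $U^*$ of (D) yields

$$\delta_{k+1}\le r_k\|U^*-U^k\|,\qquad \|E^k\|\le\|U^*-U^k\|.\tag{7}$$

Hence $\delta_k-\delta_{k+1}\ge\gamma\delta_{k+1}^2$ for some $\gamma>0$. If $\delta_{k+1}>0$, the cases $\delta_{k+1}\ge\delta_k/2$ and $\delta_{k+1}<\delta_k/2$ together give

$$1/\delta_{k+1}-1/\delta_k\ge\min\{\gamma/2,\,1/\delta_1\}.$$

So $\delta_k=O(1/k)$, and $r_k=O(k^{-1/2})$ by (6). Since $\theta$ is upper semicontinuous, all limit points of $\{U^k\}$ solve (D). Then $E^k\to0$ by (7).

By (3) we have $G(x^k)\preceq E^k/(\sigma c_k)$, so $\|[G(x^k)]_+\|\le r_k$ and

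$$f(x^k)\ge v-\langle U^*,G(x^k)\rangle\ge v-\|U^*\|r_k .$$

Finally, (3), (4) and $\chi\ge0$ give $f(x^k)\le v-\langle V^k,E^k\rangle/(\sigma c_k)\le v+\|U^k\|r_k$. □

Does the whole multiplier sequence converge? For nonlinear $\phi$ the update behaves like a proximal step in a metric that varies with $U^k$, so the usual Fejér argument does not apply. We use instead the mean width method of Manselli and Pucci [13], in the relaxed form of Daniilidis, Deville and Durand-Cartagena [5]. An induction allows us to assume the relaxed inequality for single steps only.

**Lemma 5.** *For each $d$ there are $K,\epsilon>0$ with $\epsilon K\le\frac14$ and the following property. If points $u_0,\dots,u_N$ of a $d$-dimensional Euclidean space satisfy*

$$|u_{k+1}-u_l|\le|u_k-u_l|+\epsilon|u_{k+1}-u_k|\qquad(0\le k<l\le N),\tag{8}$$

*then $\ell:=\sum_{k<N}|u_{k+1}-u_k|\le K|u_N-u_0|$.*

*Proof.* Let $\rho=(2d+2)^{-1/2}$, $K=24\rho^{-1}(4/\rho)^d$ and $\epsilon=\rho^2/K$. We use induction on $N$, the case $N\le 1$ being clear.

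Fix $k$ with $\Delta_k:=|u_{k+1}-u_k|>0$, and put $q_l=u_l-u_k$ for $l>k$. The triangle inequality and (8) give $|q_l|\ge\Delta_k/3$. For $k<j<l$, sum (8) over the steps from $k$ to $j$ and apply the induction hypothesis to $u_k,\dots,u_j$. This gives $|q_j-q_l|\le|q_l|+\rho^2|q_j|$. Squaring, we obtain

$$\langle q_j,q_l\rangle\ge-\rho^2|q_j||q_l| .$$

By Carathéodory's theorem, every point in the convex hull of the vectors $q_l/|q_l|$ has squared norm at least $\frac1{d+1}-\rho^2=\rho^2$. Normalizing the point of least norm gives a unit vector $\xi_k$ with $\langle\xi_k,q_l\rangle\ge\rho|q_l|$ for all $l>k$.

The function $m_k(\xi)=\min_{l\ge k}\langle\xi,u_l\rangle$ is nondecreasing in $k$, and we have shown that

$$m_{k+1}(\xi)-m_k(\xi)\ge\rho\Delta_k/6\quad\text{whenever}\quad|\xi-\xi_k|\le\rho/2 .$$

Average over the ball $|\xi|\le2$ and sum over $k$. Using (8) with $l=N$, we get

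$$\frac\rho6\Big(\frac\rho4\Big)^d\ell\le2\max_j|u_N-u_j|\le2\big(|u_N-u_0|+\epsilon\ell\big).$$

Thus $\ell\le\frac K2|u_N-u_0|+\frac{\rho^2}2\ell$, and the claim follows. □

**Theorem 6.** *Let $\sigma>0$ and $\inf_kc_k>0$. Suppose that $\phi$ is the hyperbolic function, or that all constraints are scalar. Then $\sum_k\|U^{k+1}-U^k\|<\infty$, and $\{U^k\}$ converges to a solution of (D).*

*Proof.* We first show that

$$\begin{aligned}U^{k+1}&=V^k+\frac a\sigma E^k\circ V^k+o(\|E^k\|),\\ \sigma\langle V^k,\chi(H^k)\rangle&=\frac a{2\sigma}\langle E^k,E^k\circ V^k\rangle+o(\|E^k\|^2).\end{aligned}\tag{9}$$

For the hyperbolic function, $a=2$, $\chi=\phi^2$ and $(I-H)^{-1}=I+\Phi(H)$. By (2) and (3),

$$U^{k+1}=(I+E^k/\sigma)V^k(I+E^k/\sigma),\qquad \sigma^2\langle V^k,\chi(H^k)\rangle=\operatorname{tr}(E^kV^kE^k),$$

which gives (9). For scalar constraints, the coordinates with $V^k_{ii}=0$ contribute nothing. The others satisfy $\phi(H^k_{ii})=E^k_{ii}/\sigma\to0$, and Taylor's formula gives (9).

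Let $\bar U$ be a limit point of $\{U^k\}$. The operator $\mathcal ME=E+\frac a\sigma E\circ\bar U$ is self-adjoint and positive definite. Equip $\mathbb S$ with the Euclidean norm $|X|=\langle X,\mathcal M^{-1}X\rangle^{1/2}$, and take $K,\epsilon$ from Lemma 5.

Let $W$ be $\bar U$ or any $U^l$ with $l>k$, so that $\theta(W)\ge\theta(U^{k+1})$. By (5) and (9), there are $r>0$ and $k_0$ such that, for $k\ge k_0$ and $|U^k-\bar U|\le r$,

$$\langle E^k,W-U^k\rangle\ge\tfrac12\langle E^k,\mathcal ME^k\rangle,\qquad |U^{k+1}-U^k-\mathcal ME^k|\le\epsilon|U^{k+1}-U^k| .$$

The first inequality says that $|U^k+\mathcal ME^k-W|\le|U^k-W|$. Hence

$$|U^{k+1}-W|\le|U^k-W|+\epsilon|U^{k+1}-U^k| .\tag{10}$$

Choose $j\ge k_0$ with $|U^j-\bar U|\le r/2$. If $U^j,\dots,U^{N-1}$ lie within distance $r$ of $\bar U$, then Lemma 5 applies to $U^j,\dots,U^N$. Summing (10) with $W=\bar U$ gives

$$|U^N-\bar U|\le|U^j-\bar U|+\tfrac14|U^N-U^j|,$$

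so $|U^N-\bar U|\le\frac53|U^j-\bar U|\le r$. By induction the sequence never leaves this ball, and Lemma 5 bounds its remaining length by $2Kr$. □

In particular, for convex inequality constrained problems and twice continuously differentiable $\phi$, the multipliers of the algorithm in [23] converge under Slater's condition. Neither linear independence nor convergence of $\{x^k\}$ is needed.

## 3 Counterexamples

From now on $\sigma=0$ and $a>0$. We say that Algorithm 1 *stalls* if every subproblem has a unique solution, $\{x^k\}$ is bounded, $\{U^k\}$ converges, and

$$\lim_k f(x^k)=\lim_k\theta(U^k)<v,\qquad \liminf_k\ p^TG(x^k)p>0$$

for some fixed vector $p$. In all our examples $G$ is affine, so averaging the iterates does not restore feasibility.

A penalty sequence is *$\bar c$-admissible* if $0<c_k\le\bar c$ and $\sum_kc_k=\infty$. It may be constant, or chosen adaptively.

The first two examples use a periodic sequence of violations that makes the multiplier decay. A dot denotes the derivative in $t$.

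**Lemma 7.** *There are $\eta>0$ and smooth periodic maps $\Sigma,Q:\mathbb R\to\mathbb S^2$ such that*

$$\Sigma_{11}(t)=\eta,\qquad Q(t)\succ0,\qquad \dot Q+\Sigma\circ Q=-\eta Q .$$

*Proof.* Let

$$Q_0=\frac14\begin{pmatrix}4+\sin t&1+\cos t\\1+\cos t&4-\sin t\end{pmatrix},\qquad \Delta=\det Q_0=\frac{7-\cos t}8 .$$

Then $Q_0\succ0$ and $Q_0^2=2Q_0-\Delta I$, so $\dot Q_0\circ Q_0=\dot Q_0-\frac12\dot\Delta I$. Hence

$$\Sigma_0=-\dot Q_0-\frac{\dot\Delta}{2\Delta}(2I-Q_0)$$

satisfies $\Sigma_0\circ Q_0=-\dot Q_0$. The $(1,1)$ entry of $\Sigma_0$ is

$$\omega(t)=-\frac{\cos t}4-\frac{\sin t}{2(7-\cos t)}+\frac{\sin^2t}{8(7-\cos t)} .$$

Its mean value is positive; call it $2\eta$. Now take $\Sigma=\Sigma_0+(\eta-\omega)I$ and $Q(t)=\exp\big(\int_0^t(\omega-2\eta)\big)Q_0(t)$. □

**Theorem 8.** *There is a convex $C^\infty$ function $f$ on $\mathbb R\times\mathbb S^2$ with the following property. For every $\phi$ satisfying $(A_1)$–$(A_3)$ with $a>0$, and every $\bar c>0$, there are $\lambda>0$ and a nonempty open set of multipliers $U^0\succ0$ from which Algorithm 1 stalls on*

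$$\min\ f(s,Y)\quad\text{s.t.}\quad\lambda\operatorname{diag}(-s,Y)\preceq0$$

*for every $\bar c$-admissible penalty sequence. On a neighborhood of the feasible set, $f$ is a strongly convex quadratic function.*

*Proof.* *Step 1: the objective.* Let $\kappa(s)=e^{-\eta/(2s)}$. With $\varepsilon>0$ to be chosen, put

$$f_0(s,Y)=\frac{s^2}2+\frac\varepsilon2\kappa(s)\|Z\|^2,\qquad Z=Y-\Sigma(1/s),$$

for $s>0$, and $f_0=s^2/2$ for $s\le0$. This function is $C^\infty$, since $\kappa$ vanishes at $0$ faster than every power of $s$.

The compact set $[0,1]\times\Sigma(\mathbb R)$ lies in the hyperplane $Y_{11}=\eta$. Take a center $x_c$ far along the $Y_{11}$ axis. We can then find closed balls $B_1,B_2$ about $x_c$, of radii $r_1<r_2$, such that this set lies in the interior of $B_1$, and $B_2\subset\{Y_{11}>\eta/2\}$.

For $s>0$, the second derivative of $\frac12\kappa\|Z\|^2$ in a direction $(\alpha,Y')$ is

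$$\tfrac12\kappa''\alpha^2\|Z\|^2+2\kappa'\alpha\langle Z,Z'\rangle+\kappa\|Z'\|^2-\kappa\alpha^2\big\langle Z,\tfrac{d^2}{ds^2}\Sigma(1/s)\big\rangle,$$

where $Z'=Y'-\alpha\frac d{ds}\Sigma(1/s)$. The two middle terms sum to at least $-\alpha^2\|Z\|^2\kappa'^2/\kappa$. So the whole expression is at least $-C\alpha^2$ on $B_2$, for some $C>0$. Fix $\varepsilon<1/C$. Then $f_0$ is convex on $B_2$, with positive definite Hessian where $s>0$.

Let $\Psi(x)=\Gamma(\|x-x_c\|^2-r_1r_2)$, with $\Gamma$ so large that $\Psi<f_0-1$ on $B_1$ and $\Psi>f_0+1$ on the boundary of $B_2$. Let $\varrho$ be a smooth convex function with $\varrho(t)=|t|$ for $|t|\ge1$. Define

$$f=\tfrac12\big(f_0+\Psi+\varrho(f_0-\Psi)\big)\ \text{ on }B_2,\qquad f=\Psi\ \text{ outside }B_2 .$$

The first expression is a convex nondecreasing function of $(f_0,\Psi)$ and dominates both. Hence $f$ is convex, $C^\infty$ and nonnegative, and $f=f_0$ on $B_1$. The feasible set lies outside $B_2$, so $v\ge1$.

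*Step 2: the subproblem.* Take $\lambda=1$ for now and write $U=\operatorname{diag}(\zeta,W)$. For a small $\delta\in(0,1)$, depending on $\phi$, consider the open set

$$\mathcal R=\big\{(\zeta,W):\ 0<\zeta<\delta,\ \ W\succ0,\ \ \langle Q(1/\zeta),W\rangle<\delta\kappa(\zeta)\big\}.$$

Fix $C_0$ such that $\|W\|\le\operatorname{tr}W\le C_0\langle Q(t),W\rangle$ for all $t$ and all $W\succeq0$.

Let $U\in\mathcal R$ and $c\le\delta$. A point of $B_1$ with $s>0$ is stationary for $L_0(\cdot,U,c)$ precisely when

$$\begin{aligned}s&=\zeta\phi'(-cs)-\frac\varepsilon2\kappa'(s)\|Z\|^2-\varepsilon\kappa(s)s^{-2}\langle Z,\dot\Sigma(1/s)\rangle,\\ Z&=-\frac{D\Phi(cY)[W]}{\varepsilon\kappa(s)} .\end{aligned}\tag{11}$$

Consider the compact convex set of pairs $(s,Z)$ with $|s-\zeta|\le\sqrt\delta\,\zeta^2$ and $\|Z\|\le\sqrt\delta$. For small $\delta$, these pairs satisfy $(s,Y)\in B_1$, $|1/s-1/\zeta|\le2\sqrt\delta$ and $\kappa(s)\ge\kappa(\zeta)/2$.

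Since $\kappa(s)s^{-2}=O(s^3)$, the right sides of (11) are $\zeta+O(\delta\zeta^2)$ and $O(\delta)$, with constants independent of $\delta$, $c$ and $U$. For small $\delta$ they therefore map the set into itself, and Brouwer's theorem gives a solution of (11). The subproblem is convex and $f$ has positive definite Hessian at this point, so it is the unique minimizer.

*Step 3: invariance of $\mathcal R$.* Put $t=1/\zeta$ and $h=ac$, and mark updated quantities by $+$. Below, $o(1)$ tends to zero with $\delta$, uniformly in $c$ and $U$. By Step 2, $ts=1+o(1)$ and $Y=\Sigma(t)+o(1)$. Therefore, by (1),

$$t^+=\frac t{\phi'(-cs)}=t+h(1+o(1)),\qquad W^+=W+h\,\Sigma(t)\circ W+h\,o(1)\|W\| .$$

For small $\delta$, Lemma 7 gives

$$\begin{aligned}\langle Q(t^+),W^+\rangle&=\langle Q(t),W\rangle+h\langle\dot Q(t)+\Sigma(t)\circ Q(t),W\rangle+h\,o(1)\|W\|\\&\le\big(1-\tfrac34\eta h\big)\langle Q(t),W\rangle .\end{aligned}$$

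On the other hand,

$$\kappa(\zeta^+)=e^{-\eta(t^+-t)/2}\kappa(\zeta)\ge\big(1-\tfrac34\eta h\big)\kappa(\zeta).$$

Since also $0<\zeta^+<\zeta$ and $W^+\succ0$, we have $U^+\in\mathcal R$.

*Step 4: conclusion.* Start in $\mathcal R$ with a $\delta$-admissible sequence. Then $1/\zeta^k\to\infty$, so $U^k\to0$, $s^k\to0$ and $f(x^k)\to0$. By (4), $\theta(U^k)\to0<v$. All iterates lie in $B_1$, so $Y^k_{11}>\eta/2$. Thus the algorithm stalls.

Finally, the algorithm for $\lambda G$ with data $(U,c)$ coincides with the algorithm for $G$ with data $(\lambda U,\lambda c)$. It remains to take $\lambda=\delta/\bar c$. □

In this example the multiplier tends to zero, as if the constraint were inactive, although every iterate violates the same diagonal entry by a fixed amount.

**Remark 9.** Two natural precautions do not help. First, if the update is damped to $U+\gamma(U^+-U)$ with a fixed $\gamma\in(0,1]$, Step 3 holds with $h=\gamma ac$. Second, the start $U^0=I$ can also fail. Repeat the scalar constraint $m$ times, so that $\zeta$ is the sum of its $m$ multipliers. The start $\frac\delta{2m}I$ then corresponds to a point of $\mathcal R$ for large $m$, and multiplying $f$ by a constant multiplies all multipliers by that constant.

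One might still hope that each problem has a threshold above which any fixed penalty parameter works. For general convex objectives it does not.

**Theorem 10.** *There is a finite convex function $F$ on $\mathbb R\times\mathbb S^3$ with the following property. For every $\phi$ satisfying $(A_1)$–$(A_3)$ with $a>0$, and every $\bar c>0$, there is a nonempty open set of multipliers $U^0\succ0$ from which Algorithm 1 stalls on*

$$\min\ F(s,X)\quad\text{s.t.}\quad\operatorname{diag}(-s,X)\preceq0$$

*for every $\bar c$-admissible penalty sequence.*

*Proof.* We keep the notation of the last proof. For $m\ge1$ let $\vartheta_m=2^{-m}$ and

$$p_m=(\cos\vartheta_m,\sin\vartheta_m,0)^T,\qquad p_m'=(-\sin\vartheta_m,\cos\vartheta_m,0)^T .$$

Let $Y_m(X)\in\mathbb S^2$ be the lower right block of $X$ in the orthonormal basis $(p_m,p_m',e_3)$. Put $\alpha_m=\frac\eta{2m}\sin^2\vartheta_{m+1}$ and

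$$F_m(s,X)=-\alpha_m-p_m^TXp_m+\beta_m\|Xp_m\|+\beta_m^3f\big(ms,mY_m(X)\big).$$

Let $R$ bound the norms of the points of $B_1$. Choose $\beta_m\in(0,1]$ so small that $32C_0m\beta_m\le1$ and

$$F_m(s,X)\le-p_m^TXp_m\quad\text{whenever}\quad\|(s,X)\|\le R+m .\tag{12}$$

Then $F=\sup_mF_m$ is finite and convex, and $F(0)\le0$. On the feasible set $F\ge\sup_m(-\alpha_m)=0$. Hence $v=0$.

Fix $m\ge\bar c/\delta$, and write $p=p_m$ and $\beta=\beta_m$. Consider the nonempty open set of $U=\operatorname{diag}(\zeta,\Lambda)\succ0$ with

$$|p^T\Lambda p-1|<\beta/4,\qquad \big(\zeta,Y_m(\Lambda)\big)/(m\beta^3)\in\mathcal R .\tag{13}$$

Let $c\le\bar c$. On the subspace $Xp=0$, the subproblem with objective $F_m$ is that of Step 2, up to a positive factor and an additive constant. Its variable is $m(s,Y_m(X))$, its penalty parameter is $c/m\le\delta$, and its multiplier is the pair in (13). Let $x=(s,X)$ be its unique solution.

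Since $Xp=0$, the update leaves $p^T\Lambda p$ unchanged and acts on $(\zeta,Y_m(\Lambda))$ as in Step 3. Thus $U^+$ again satisfies (13). As $\Lambda^+\succ0$, the component $q$ of $\Lambda^+p$ orthogonal to $p$ satisfies

$$\|q\|^2\le(p^T\Lambda^+p)\operatorname{tr}Y_m(\Lambda^+)\le2C_0m\beta^3\le\beta^2/16 .$$

Now consider the subproblem for $F_m$ on the whole space. Apart from the term $\beta\|Xp\|$, its objective is convex and differentiable. The derivative of this part at $x$, in a direction $(s',X')$, is

$$(p^T\Lambda^+p-1)\,p^TX'p+2q^TX'p\ \ge\ -\tfrac34\beta\|X'p\| .$$

So $x$ is the unique minimizer on the whole space.

For $j\ne m$ we have $p_j^TXp_j=\sin^2(\vartheta_j-\vartheta_m)\,Y_m(X)_{11}\ge\alpha_m$. By (12), $F_j(x)\le-\alpha_m\le F_m(x)$. Thus $F(x)=F_m(x)$, while $F\ge F_m$ everywhere. It follows that $x$ is also the unique solution of the subproblem for $F$.

By induction and Step 4, $U^k$ converges, $F(x^k)$ and $\theta(U^k)$ tend to $-\alpha_m<0$, and $p_m'^TX^kp_m'>\eta/(2m)$. □

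In these examples the objective produces the oscillation. In the last one all data are linear, and an arbitrarily small variation of the penalty parameter produces it.

**Theorem 11.** *Let $\phi$ be the hyperbolic function. Let $c_0,c_1,c_2$ be distinct positive numbers and put $c_{k+3}=c_k$. There is a linear semidefinite program with seven variables and blocks of order at most two, strictly feasible together with its dual, on which Algorithm 1 stalls from a nonempty open set of multipliers $U^0\succ0$.*

*Proof.* *Step 1: the problem.* The positive definite matrices

$$M_0=\begin{pmatrix}1&0\\0&64\end{pmatrix},\quad M_1=\begin{pmatrix}1&\frac12\\\frac12&\frac12\end{pmatrix},\quad M_2=\begin{pmatrix}1&-\frac12\\-\frac12&\frac12\end{pmatrix}$$

have a product $M_0M_1M_2$ with trace $3/4$ and determinant $4$. Both its eigenvalues therefore have modulus $2$. Fix $\mu>0$ so small that $T_i=(M_i-c_i\mu I)^{-1}\succ0$ and $T_2T_1T_0$ has spectral radius less than $0.6$.

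For $\lambda>0$ put

$$\bar s_1(c)=\frac{(1+c\lambda)^2-1}c,\qquad \bar s_2(c)=\frac{(1+c\lambda)^4-1}c .$$

Fix $\lambda$ so small that $\bar s_j(c_i)<\frac12$ for all $i,j$, and $\prod_{i=0}^2(1+c_i\lambda)^8<2$.

The function $\bar s_1$ is affine and nonconstant, and $\bar s_2$ is strictly convex for $c>0$. So the three points $\bar s(c_i)\in\mathbb R^2$ are affinely independent, and there is an affine map $A:\mathbb R^2\to\mathbb S^2$ with

$$A(\bar s(c_i))=(I-M_i)/c_i+\mu I\qquad(i=0,1,2).$$

It satisfies $A(s)_{11}\equiv\mu$. Denote its partial derivatives by $A_1,A_2$. The problem is

$$\begin{aligned}\min\ \ &t_1+t_2+y\\ \text{s.t.}\ \ &\lambda-2p_1\ge0,\qquad\begin{pmatrix}t_1&p_1\\p_1&1-s_1-2p_2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}t_2&p_2\\p_2&1-s_2\end{pmatrix}\succeq0,\\&s_1\ge0,\qquad s_2\ge0,\qquad y\ge0,\qquad yI-A(s)\succeq0 .\end{aligned}$$

The left sides are the blocks of $-G$. Feasible points have $t_j\ge0$ and $y\ge\mu$, so $v\ge\mu$. The point with $t_j=1$, $p_j=0$, $s_j=\frac12$ and large $y$ is strictly feasible.

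Denote the multipliers, in the same order, by $w_1,U_1,U_2,u_1,u_2,\nu,W$. The linear equations of the dual problem say that, for some $w_2,w_3$,

$$U_j=\begin{pmatrix}1&w_j\\w_j&w_{j+1}\end{pmatrix},\qquad u_j=w_{j+1}+\langle W,A_j\rangle\quad(j=1,2),\qquad \nu=1-\operatorname{tr}W .\tag{14}$$

For $U\succ0$ the subproblem has positive definite Hessian, because $G$ is injective. A point of its domain is the unique minimizer exactly when the update (2) satisfies (14).

Parametrize the positive definite solutions of (14) by $z=(w_1,\alpha_1,\alpha_2,\hat W)$, where

$$w_{j+1}=w_j^2(1+\alpha_j),\qquad W=w_3\hat W .$$

Every small $z$ with $w_1,\alpha_1,\alpha_2>0$ and $\hat W\succ0$ gives such a solution. In particular, the dual problem is strictly feasible.

*Step 2: the subproblem for small $z$.* Let $c=c_i$. Substitute $p_j=w_j\hat p_j$, and put $e_1=1-s_1-2p_2$, $e_2=1-s_2$ and $D_j=\operatorname{diag}(1,w_j)$. By (2), $U_j^+=D_jN_jD_j$, where

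$$N_j=R_j\begin{pmatrix}1&1\\1&1+\alpha_j\end{pmatrix}R_j^T,\qquad R_j=\begin{pmatrix}1+ct_j&cw_j^2\hat p_j\\c\hat p_j&1+ce_j\end{pmatrix}^{-1}.$$

Also $W^+=w_3T\hat WT$, where $T=(I+cyI-cA(s))^{-1}$. The seven equations (14) for $U^+$ become

$$\begin{gathered}(N_j)_{11}=1,\qquad (N_1)_{12}=(1+c\lambda-2cp_1)^{-2},\qquad(1+\alpha_1)(N_2)_{12}=(N_1)_{22},\\ \frac{u_j/w_{j+1}}{(1+cs_j)^2}=\frac{(N_j)_{22}}{1+\alpha_j}+\frac{w_3}{w_{j+1}}\langle T\hat WT,A_j\rangle,\qquad\frac\nu{(1+cy)^2}=1-\operatorname{tr}W^+ .\end{gathered}$$

The ratios $w_3/w_{j+1}$ and $u_j/w_{j+1}$ are polynomials in $z$, so this system is smooth at $z=0$. There $N_j=(\rho_j,r_j)^T(\rho_j,r_j)$, with

$$\rho_j=\frac1{1+ct_j},\qquad r_j=\frac{1-c\hat p_j\rho_j}{1+c(1-s_j)} .$$

We may use $(\rho,r,s,y)$ as coordinates in place of $(t,\hat p,s,y)$. The system at $z=0$ then reads

$$\rho_j^2=1,\quad\rho_1r_1=(1+c\lambda)^{-2},\quad\rho_2r_2=r_1^2,\quad(1+cs_j)^{-2}=r_j^2,\quad(1+cy)^{-2}=1 .$$

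It is triangular and has the nonsingular solution

$$\rho_j=1,\qquad r_1=(1+c\lambda)^{-2},\qquad r_2=(1+c\lambda)^{-4},\qquad s=\bar s(c),\qquad y=0 .$$

The corresponding point, with $t=p=0$, lies in the domain of the subproblem and has $T=T_i$. By the implicit function theorem, the subproblem is solvable for small $z$. As $z\to0$, its solution satisfies $t,p,y\to0$ and $s\to\bar s(c)$.

*Step 3: contraction.* We have $w_j^+=w_j(N_j)_{12}$ and $w_3^+=w_2^2(N_2)_{22}$. Moreover, $\det U_j=w_j^2\alpha_j$ and $\det U_j^+=(\det R_j)^2\det U_j$. Hence, up to terms that are $o(\|z\|)$,

$$w_1^+=\frac{w_1}{(1+c\lambda)^2},\qquad\alpha_j^+=\Big(\frac{1+c\bar s_j(c)}{1+c(1-\bar s_j(c))}\Big)^2\alpha_j,\qquad\hat W^+=(1+c\lambda)^8\,T_i\hat WT_i .$$

The three scalar factors are less than one. Over a full cycle, the linear map acting on $\hat W$ has spectral radius less than $2(0.6)^2<1$. Therefore $z^k\to0$ whenever the initial $z$ is small enough.

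It follows that $U^k$ converges, that $f(x^k)\to0$, and that $\theta(U^k)\to0<v$ by (4). The $(1,1)$ entry of $A(s^k)-y^kI$ tends to $\mu>0$. So the algorithm stalls.

Finally, by the implicit function theorem, $U^1$ exists and depends continuously on $U^0$ near any of these starting multipliers, and it always satisfies (14). The conclusion therefore holds on an open subset of $\mathbb S$. □

The cone of positive semidefinite $2\times2$ matrices is the three-dimensional second-order cone, with the same spectral calculus. Theorems 8 and 11 are thus also counterexamples in second-order cone programming.

## 4 Conclusion

The global convergence of nonlinear rescaling with bounded penalty parameters does not extend from scalar to matrix inequalities, even for smooth convex problems satisfying Slater's condition. Placing the rescaling inside an essentially quadratic term, as proposed in [23], restores asymptotic feasibility and optimality on convex problems with Slater's condition. For the hyperbolic function and for scalar constraints it also gives convergence of the multipliers.

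Two questions are not settled here. The first is whether nonlinear rescaling can fail on a *linear* semidefinite program with a *constant* penalty parameter. The second is whether Theorem 6 holds on matrix blocks for every $\phi$ satisfying $(A_1)$–$(A_3)$.
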